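# Sparse Gaussian ICA with Heavy-Tailed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sources in independent component analysis are Gaussian, the mixing matrix $\mathbf A\in\mathbb R^{r\times s}$ is visible only through $\mathbf A\mathbf A^\top$. Abrahamsen and Rigollet showed that a Bernoulli–Gaussian matrix can still be recovered efficiently if its density $\theta$ is below $s^{-1/2}$. We ask whether the attainable density depends on the distribution of the nonzero entries, and we show that heavy tails raise it. Suppose these entries are symmetric, are bounded away from zero, and have a power-law tail of index $p>2$. For $s\ge r$, we recover $\mathbf A$ to any precision in polynomial time whenever $\max(1,s\theta^2)\le r^{-\varepsilon}(r\theta)^{\min(1,4/p)}$. For $p\le4$ this comes within a factor $r^\varepsilon$ of the parameter count, even with nearly $r^2$ sources. For $p>4$, a low-degree lower bound matches the exponent $4/p$.

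## 1 Introduction

In independent component analysis (ICA), $r$ sensors record a linear mixture $X=\mathbf AS$ of $s$ independent sources, and one wants to learn $\mathbf A$. With Gaussian sources the data reveal only $\mathbf A\mathbf A^\top$, so some assumption on $\mathbf A$ is needed. Abrahamsen and Rigollet [1] assume that each entry is nonzero with probability $\theta$ and that the nonzero entries, which we call *weights*, are Gaussian. Their algorithm works when $s\theta^2$, the expected number of sources shared by two sensors, is at most a small constant. A count of parameters would allow $s\theta^2$ to be of order $r\theta$.

In [1] the law of the weights serves mainly to exclude coincidences. This suggests a question: *can the law of the weights change how dense a mixing matrix one can recover efficiently?*

**Previous work.** Later work gives identifiability criteria for patterns that can be permuted to triangular form [6] and for known patterns [12]. Chen et al. [4] factor random Boolean Gram matrices efficiently by a method that needs linearly independent columns. We know of no polynomial-time guarantee for an i.i.d. ensemble with $s\ge r$ in which $s\theta^2$ grows polynomially.

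Working downward from the largest coordinates is an established idea. It appears as a decreasing threshold in source separation [3], and Arora et al. [2] expand small signature sets to learn dictionaries in quasi-polynomial time. The closest result is that of Xu, Wang and Eldar [15] on sparse PCA with a single spike. For power-law spikes, their Proposition 2 has a transition that corresponds to our $p=4$, and the same balance of signal and noise produces our exponent. Their analysis uses a bound on all small submatrices of the noise. No suitable bound of this kind holds here, because the noise consists of $s-1$ other spikes, as strong as the one we seek.

**Our contribution.** Up to a factor $r^\varepsilon$, the densities that can be reached are as follows.

| Weights | Density | Square case $r=s$ |
|---|---|---|
| Gaussian [1] | $s^{-1/2}$ | $s^{-1/2}$ |
| Tail index $p>4$ | $(r^4/s^p)^{1/(2p-4)}$ | $s^{-(p-4)/(2p-4)}$ |
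| Tail index $2<p\le4$ | $r/s$ | $1$ |

Two observations drive the proof. First, a combination of sensors that is computed from their covariances is unchanged by signed permutations of the sources. This symmetry alone controls the interference between sources, however the combination was chosen. Second, the sign pattern of $\mathbf A$, with a rough list of its large entries, defines a convex set on which the covariance equations become strongly monotone. The weights can then be computed without an initial estimate.

**Notation.** The columns and rows of $\mathbf A$ are $\mathbf a_j$ and $\rho_i$, with supports $I_j$ and $R_i$. For a matrix $M$, we write $M_{i\cdot}$, $M_{\cdot j}$ and $M(I\times J)$ for rows, columns and submatrices. Its operator, Frobenius and entrywise supremum norms are $\|M\|$, $\|M\|_F$ and $|M|_\infty$. The map $P_G$ sets entries outside $G$ to zero, $|x|_0$ counts nonzero entries, and $\phi_\tau(y)=(-\tau)\vee(y\wedge\tau)$.

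Constants $c,C$ may depend on the parameters $p,\kappa,\varepsilon$ below, and $r$ is large in terms of them. We put $L=\log^2r$ and write $x\lesssim y$ for $x\le L^Cy$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $r^{-\omega(1)}$. The standard inequalities (C1)–(C3) are stated in Appendix C.

## 2 Statistical Model

We observe independent copies of $X\sim\mathcal N(0,\boldsymbol\Sigma)$, where
$$\boldsymbol\Sigma=\mathbf A\mathbf A^\top+\mathbf D$$
and $\mathbf D$ is an unknown diagonal noise covariance. We never use the diagonal of $\boldsymbol\Sigma$.

**Definition 1.** Fix $p>2$ and $\kappa\ge1$. Let $\xi$ be a symmetric random variable with $|\xi|\ge1$ and
$$\mathbb P(|\xi|\ge t)\le\kappa t^{-p}\quad(t\ge1),\qquad \mathbb P(|\xi|\ge t)\ge\kappa^{-1}t^{-p}\quad\big(1\le t\le(r\theta)^{1/p}\big).$$
We write $\mathbf A\sim\mathsf{BP}_p(r,s,\theta)$, for Bernoulli–Pareto, if the entries of $\mathbf A$ are independent, each being a copy of $\xi$ with probability $\theta$ and zero otherwise.

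The variance $\mu=\mathbb E\xi^2$ is bounded in terms of $p$ and $\kappa$. The algorithm knows $p,r,s,\theta$ but not the law of $\xi$. We abbreviate
$$k=r\theta,\qquad\lambda=1\vee s\theta^2 .$$

**Definition 2.** As in [1], $d(\hat{\mathbf A},\mathbf A)$ is the minimum of $|\hat{\mathbf A}\Pi-\mathbf A|_\infty$ over signed permutation matrices $\Pi$.

**Relation to dictionary learning.** Knowing $\mathbf A\mathbf A^\top$ amounts to knowing the rows of $\mathbf A$ up to a common rotation. This is orthogonal dictionary learning in dimension $s$ from $r$ samples. Guarantees such as [11, 13] need more samples than dimensions. Here $r$ can be nearly as small as $\sqrt s$, so the dictionary is not identifiable and we recover only the coefficients.

## 3 Main result

**Theorem 1.** Fix $p>2$, $\kappa\ge1$ and $0<\varepsilon<1$. Let $\mathbf A\sim\mathsf{BP}_p(r,s,\theta)$, where
$$r\le s,\qquad 1\vee s\theta^2\le r^{-\varepsilon}(r\theta)^{1\wedge(4/p)}.\tag{1}$$
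Let $0<\eta\le r^{-4}$, and let $\overline{\boldsymbol\Sigma}$ be a symmetric matrix whose off-diagonal entries are within $\eta$ of those of $\boldsymbol\Sigma$. There is a randomized algorithm with input $\overline{\boldsymbol\Sigma}$ which, with probability $1-O(1/r)$, halts in time $r^{O(p/\varepsilon^3)}\operatorname{polylog}(1/\eta)$ and returns $\hat{\mathbf A}$ with
$$d(\hat{\mathbf A},\mathbf A)\le r^6\eta .$$

With the exact covariance as input, $\eta$ may be chosen freely. Taking logarithms in (1) gives the following form of the theorem.

**Corollary 2.** Let $s=\lceil r^\gamma\rceil$ and $\theta=r^{-\alpha}$, where $1\le\gamma<2$ and
$$(\gamma-1)\vee\frac{p\gamma-4}{2p-4}<\alpha<1 .$$
With probability tending to one, $\mathbf A\sim\mathsf{BP}_p(r,s,\theta)$ is recovered from $\boldsymbol\Sigma$ to any precision, in time polynomial in $r$ and the number of digits.

The corresponding range in [1] is $\gamma/2<\alpha<1$. The next theorem gives a limit for each of the two regimes of (1).

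**Theorem 3.**

(a) If $\xi$ has a density and $s\theta^2\ge r\theta$, then every estimator based on $\boldsymbol\Sigma$ achieves $d(\hat{\mathbf A},\mathbf A)=0$ with probability $o(1)$.

(b) Let $p>4$ and $k\ge1$. Let $|\xi|=W\wedge k^{1/p}$, where $\mathbb P(W\ge t)=t^{-p}$ for $t\ge1$. Suppose that $s\ge r^{1+\varepsilon}$ and $s\theta^2\ge r^\varepsilon k^{4/p}$, and put $U=\sum_jA_{1j}A_{2j}A_{3j}A_{4j}$. Then every polynomial $f$ of degree at most $r^{\varepsilon/22}$ in the off-diagonal entries of $\boldsymbol\Sigma$ satisfies
$$\mathbb E(f-U)^2\ge(1-O(1/r))\,\mathbb EU^2 .$$

The statistic $U$ is invariant under signed permutations, so recovery of $\mathbf A$ determines it. Part (b) is evidence of hardness in the low-degree framework of [9], for one law allowed by Definition 1. It is not a lower bound against all algorithms. Theorem 1 is proved in Section 7 and Theorem 3 in Appendix B.

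## 4 Algorithm

We begin with the motivation. For $i\ne b$ write
$$\Sigma_{ib}=A_{ij}A_{bj}+N^j_{ib},\qquad N^j_{ib}=\sum_{l\ne j}A_{il}A_{bl},\qquad S_j(t)=\{b:|A_{bj}|\ge t\}.$$
The set $S_j(t)$ has about $m=kt^{-p}$ elements, and the interference $N^j_{ib}$ is typically at most of order $\sqrt\lambda$. Suppose we know $S_j(t)$ and the signs of $\mathbf a_j$ on it. The signed average of $\Sigma_{ib}$ over this set has signal of order $tA_{ij}$ and noise of order $\sqrt{\lambda/m}$. It resolves entries much smaller than $t$ if $\lambda\ll kt^{4-p}$. Requiring this for all $1\le t\le k^{1/p}$ gives (1).

From now on assume (1). It implies
$$k\wedge k^{4/p}\ge r^\varepsilon\lambda,\qquad\theta\le r^{-\varepsilon},\qquad s\theta\le r,\qquad s\le r^2.\tag{2}$$
Define the constants
$$H=\lceil4/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{40pH},\qquad u=\lceil10/\delta\rceil,$$
and let $q$ be the least odd integer with $q\ge160(u+10)/\varepsilon$. Put
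$$K=r^\delta,\qquad K_h=2(8K)^h,\qquad\Lambda=r^{\varepsilon/20},\qquad T=\sqrt k\,r^{-\varepsilon/4},$$
$$t_0=(k/L^2)^{1/p},\qquad t_h=1\vee t_0r^{-h\varepsilon/8}.$$
Then $t_H=1$ and $K_H^p\le\Lambda$.

Take a complete $q$-ary tree whose leaves have height $0$ and whose root has height $H$. Assign disjoint *blocks* of $\lfloor r/(2q^H)\rfloor$ rows to the nodes other than the root.

**Step 1.** Call $x\in\{0,\pm1\}^r$ a *clique* if $x(i)x(b)\Sigma_{ib}\ge t_0^2/2$ for all distinct $i,b$ in its support. List all cliques with at most $q^H$ rows by adding one row at a time. A *seed* is a clique consisting of one row from each leaf block.

**Step 2.** Grow each seed by the following procedure.

> **Procedure Vote.** Input: $x_1,\dots,x_q\in\{0,\pm1\}^r$, a height $h$, a target $t$, and a set of rows $V$.
>
> 1. Set $\tau=\Lambda(\sqrt\lambda\vee t_ht)$ and $\beta=t_ht/(4K_h)$.
> 2. For $i\in V$ and $g\in[q]$, compute the vote $\Psi_g(i)=|x_g|_0^{-1}\sum_{b\ne i}x_g(b)\phi_\tau(\Sigma_{ib})$, with $0/0=0$.
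> 3. If the median of $\Psi_1(i),\dots,\Psi_q(i)$ exceeds $\beta$ in absolute value, let $y(i)$ be its sign.
> 4. Set all other entries of $y$ to zero and output $y$.

Each leaf receives the restriction of the seed to its block. A node of height $h+1<H$ applies Vote to its children's vectors, with parameters $h$ and $t=t_{h+1}$, on its own block. The root applies Vote twice, with $h=H-1$ and $V=[r]$. Target $1$ produces a candidate sign vector. The support of the output for target $T$ *flags* entries of that candidate as large.

Among candidates that agree up to sign, keep one. This gives a sign matrix $Z$ and a set $F$ of flagged positions.

**Step 3.** Let $G=\operatorname{supp}Z\setminus F$, and let $\mathbb R^G$ be the space of matrices supported on $G$. A pair of distinct rows $(i,b)$ *involves* the positions $(i,l)$ and $(b,l)$ for which $Z_{il}Z_{bl}\ne0$. Let $\Omega$ be the set of pairs that involve no flagged position. With $Z^\circ=P_GZ$, define linear operators on $\mathbb R^G$ by
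$$\mathcal H_BX=P_G\big[P_\Omega(BX^\top+XB^\top)\,Z\big],\qquad(\mathcal PX)_{\cdot j}=X_{\cdot j}+\frac Lk\langle Z^\circ_{\cdot j},X_{\cdot j}\rangle Z^\circ_{\cdot j}.$$
Since $\mathcal H_B$ is linear in $B$, the set
$$\mathcal C=\big\{B\in\mathbb R^G:\ |B|_\infty\le2T,\ \ \langle X,\mathcal P\mathcal H_BX\rangle\ge\|X\|_F^2\ \text{ for all }X\in\mathbb R^G\big\}$$
is given by linear matrix inequalities. Start anywhere in $\mathcal C$ and iterate
$$B\leftarrow\operatorname{Proj}_{\mathcal C}\big(B-r^{-8}\Phi(B)\big),\qquad\Phi(B)=\mathcal PP_G\big[P_\Omega(BB^\top-\boldsymbol\Sigma)\,Z\big].\tag{3}$$
This is the classical projection method for monotone problems [5]. Its output estimates the unflagged entries.

**Step 4.** For each $(i,j)\in F$, choose $b$ such that $(i,j)$ is the one flagged position involved in $(i,b)$. Solve the equation $\Sigma_{ib}=\sum_lA_{il}A_{bl}$ for $A_{ij}$, using the estimates from Step 3.

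## 5 Finite sample case

Given $\overline{\boldsymbol\Sigma}$, round its entries to a grid of mesh $1/r$ with a uniformly random shift. Run Steps 1–2 on the rounded matrix and Steps 3–4 on $\overline{\boldsymbol\Sigma}$.

Let $\boldsymbol\Sigma'$ be the rounding of $\boldsymbol\Sigma$ to the same grid. The two rounded matrices differ off the diagonal with probability at most $r^3\eta\le1/r$. We therefore fix the shift and analyze Steps 1–2 on input $\boldsymbol\Sigma'$. We use only that $\Sigma'_{ib}$ is a function of $\Sigma_{ib}$ and lies within $1/r$ of it.

The sample covariance of $n$ observations has entrywise error $O(|\boldsymbol\Sigma|_\infty\sqrt{\log r/n})$ with probability $1-1/r$ [1, Appendix C]. Theorem 1 thus applies once $n\ge r^9|\boldsymbol\Sigma|_\infty^2$. We have not optimized the powers of $r$.

## 6 Structure of the mixing matrix

The first lemma records the sizes of the level sets and of the interference.

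**Lemma 4.** With probability $1-O(1/r)$ the following hold for all $i,j$ and all blocks $V$.

(a) We have $|S_j(t)|\le Ckt^{-p}$ for $0<t\le t_0$, and $|S_j(t)\cap V|\ge ckt^{-p}$ for $1\le t\le t_0$. Also $|S_j(Kt_0)|\le u$.

(b) The row $\rho_i$ has at least two zero entries, and for $b\ne i$,
$$\mathbb P\big(|N^j_{ib}|\ge w\ \big|\ \rho_i,\mathbf a_j\big)\lesssim\lambda/w^2+\theta .$$
Here $w$ is $t_0^2/5$ or any of the values $\tau/2$ and $\beta/8$ arising in Step 2.

Call $x\in\{0,\pm1\}^r$ *anchored at $j$* if, after a global sign change, $x(b)A_{bj}>0$ throughout its support, and all but $u+1$ rows of the support lie in $S_j(t_0/2)$. This property depends only on $\mathbf a_j$. Under Lemma 4(a),
$$\#\{x\text{ anchored at }j:\ |x|_0\le q^H\}\lesssim r^{u+1}.\tag{4}$$

**Lemma 5.** With probability $1-O(1/r)$, every clique with at least $q$ rows is anchored at some column, and every column has a seed anchored at it.

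The next lemma justifies Steps 3–4. It is uniform in $F$, because the flags depend on the data.

**Lemma 6.** Let $Z=\operatorname{sign}\mathbf A$. W.o.p. the columns of $\mathbf A$ have distinct supports, and the following holds for every $F$ with
$$\{(i,j):|A_{ij}|\ge T\}\subset F\subset\{(i,j):|A_{ij}|\ge T/K_H\}.\tag{5}$$
The rows required in Step 4 exist, $\|\mathcal P\|\lesssim1$, and $\mathbf A^\circ=P_G\mathbf A$ satisfies
$$\langle X,\mathcal P\mathcal H_{\mathbf A^\circ}X\rangle\ge\frac k7\|X\|_F^2\qquad\text{for all }X\in\mathbb R^G .$$

Lemmas 4–6 are proved in Appendix A.

## 7 Proof of recovery

The vectors passed to Vote depend on the same interference that they are meant to average out. The following lemma handles this dependence. It bounds an eigenvalue through its multiplicity, a device familiar from [8].

**Lemma 7.** Let $v_1,v_2,\dots$ be finitely many i.i.d. vectors in $\mathbb R^{s-1}$ whose law is invariant under signed permutations. Let $x\in\mathbb R^m$, with $m\le s$, be any function of their Gram matrix. If $v\in\mathbb R^{s-1}$ is fixed and has a zero coordinate, then, with $0/0=0$,
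$$\mathbb E\,\frac{\big(\sum_{b\le m}x(b)\phi_\tau(\langle v,v_b\rangle)\big)^2}{|x|_2^2}\le C\tau^2\log(2m).$$

*Proof.* Let $O$ be the orbit of $v$ under signed permutations, with the uniform probability measure. The functions $f_b(y)=\phi_\tau(\langle y,v_b\rangle)$ lie in the space of odd functions in $L^2(O)$ and have norm at most $\tau$.

Applying one signed permutation to all the $v_b$ preserves their law and does not change $x$. The expectation is therefore the same at every point of $O$. Averaging over $O$, we find that it equals
$$\mathbb E\,\frac{\|\sum_{b\le m}x(b)f_b\|^2}{|x|_2^2}\le\mathbb E\Big\|\sum_{b\le m}f_b\otimes f_b\Big\| .$$
By (C3) it suffices to show that $\Gamma=\mathbb Ef_1\otimes f_1$ has norm at most $\tau^2/(s-1)$.

The operator $\Gamma$ commutes with signed permutations. Its top eigenspace therefore contains a nonzero function $f$ that is odd in each coordinate of some set $J$ and even in the others. We have $J\ne\emptyset$ because $f$ is odd. We have $J\ne[s-1]$ because every point of $O$ has a zero coordinate. Permuting coordinates produces $\binom{s-1}{|J|}\ge s-1$ orthogonal eigenfunctions with the same eigenvalue. Since $\operatorname{tr}\Gamma\le\tau^2$, the claim follows. ∎

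**Theorem 8.** With probability $1-O(1/r)$, after a signed permutation of columns, Step 2 returns $Z=\operatorname{sign}\mathbf A$ and a set $F$ satisfying (5).

*Proof.* Condition on a column $\mathbf a_j$ satisfying Lemma 4(a). Fix a vector anchored at $j$ with one row in each leaf block, whether or not it is a clique, and run Step 2 from it. Vote is odd in its input vectors, so we may orient this vector to agree with $\mathbf a_j$.

Call a leaf *good* if its row $b$ satisfies $t_0/2\le|A_{bj}|<Kt_0$. At most $2u+1$ leaves are not good. Call a node of height $1\le h<H$ *good* if its vector $x$ satisfies, on its block,
$$|A_{bj}|\ge t_h\ \Rightarrow\ x(b)\ne0,\qquad x(b)\ne0\ \Rightarrow\ x(b)A_{bj}\ge t_h/K_h .$$
Call the vote $\Psi$ of a child of height $h$, on row $i$ with target $t$, *correct* if
$$|A_{ij}|\ge t\ \Rightarrow\ \operatorname{sign}(A_{ij})\Psi>\beta,\qquad\sigma\Psi>\beta\ \Rightarrow\ \sigma A_{ij}\ge t/K_{h+1}\quad(\sigma=\pm1).\tag{6}$$

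**One vote.** Let $i$ lie outside the blocks of the child's subtree, and condition also on a row $\rho_i$ satisfying Lemma 4(b). We show that
$$\mathbb P(\text{the child is good and its vote is not correct})\lesssim1/\Lambda.\tag{7}$$

Let $S^-$ and $S^+$ be the parts of $S_j(t_h)$ and $S_j(t_h/K_h)$ in the child's block. For a leaf, let both consist of its one row. If the child is good, its vector satisfies $S^-\subset\operatorname{supp}x\subset S^+$. Up to a rounding error of $1/r\le\beta/8$, the vote is $\Psi^0+\Psi^1$, where
$$\Psi^0=\frac1{|x|_0}\sum_bx(b)\phi_\tau(N^j_{ib}),\qquad\Psi^1=\frac1{|x|_0}\sum_bx(b)\big[\phi_\tau(N^j_{ib}+A_{ij}A_{bj})-\phi_\tau(N^j_{ib})\big].$$
We exclude two events.

The first is that more than $|S^-|/2$ rows $b\in S^+$ have $|N^j_{ib}|>\tau/2$. Since $|S^+|/|S^-|\le CK_h^p\le C\Lambda$, Markov's inequality and Lemma 4(b) show that its probability is $\lesssim\Lambda(\Lambda^{-2}+\theta)\lesssim1/\Lambda$.

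The second is that the child is good and $|\Psi^0|>\beta/8$. Every target satisfies $t\ge t_{h+1}\ge t_hr^{-\varepsilon/8}$. For a leaf, Lemma 4(b) and (2) give probability $\lesssim\lambda/\beta^2+\theta\lesssim r^{-3\varepsilon/4}$. For $h\ge1$, put $m_h=kt_h^{-p}$. Then
$$m_h\ge r^{\varepsilon/4}=\Lambda^5,\qquad m_ht_h^2t^2\ge r^{-\varepsilon/4}kt_h^{4-p}\ge r^{-\varepsilon/4}k^{1\wedge(4/p)}\ge\Lambda^5\lambda .$$
Together with $K_h^2\le\Lambda$, this gives
$$\tau^2/m_h\le16\beta^2/\Lambda^2.\tag{8}$$
Given $\mathbf a_j$, the vector $x\mathbf 1\{\text{good}\}$ is supported on the fixed set $S^+$. It is a function of the Gram matrix of the subtree's rows with coordinate $j$ deleted. Lemma 7 and $|S^-|\ge cm_h$ yield
$$\mathbb E\big[(\Psi^0)^2\mathbf 1\{\text{good}\}\big]\lesssim\tau^2/m_h .$$
By (8), the second event has probability $\lesssim\Lambda^{-2}$.

Suppose now that the child is good and neither event occurs. Then $|\Psi-\Psi^1|\le\beta/4$. Since $\phi_\tau$ is nondecreasing, every nonzero summand of $\Psi^1$ has the sign of $A_{ij}$. If $|A_{ij}|\ge t$, at least half of the $|x|_0$ summands have size at least $(tt_h/K_h)\wedge(\tau/2)=4\beta$. Thus $|\Psi^1|\ge2\beta$, which proves the first part of (6).

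For the second part we claim that
$$|\Psi^1|\le Kt_h|A_{ij}|+\beta/4 .$$
For a good leaf this holds because $\phi_\tau$ is $1$-Lipschitz. For $h\ge1$, the at most $CL^2$ rows of $S_j(t_0)$ contribute $\lesssim\tau/m_h$, which is below $\beta/4$ by (8). The other rows contribute at most
$$|A_{ij}|\Big(t_h+\frac1{|S^-|}\sum_{b:\ t_h\le|A_{bj}|<t_0}|A_{bj}|\Big)\le Ct_h|A_{ij}|,$$
as one sees by summing Lemma 4(a) over dyadic levels. This proves the claim. If $\sigma\Psi>\beta$, then $\sigma\Psi^1>3\beta/4$, and hence $\sigma A_{ij}\ge\beta/(2Kt_h)=t/K_{h+1}$. This proves (7).

**All votes.** Given $\mathbf a_j$ and $\rho_i$, the events in (7) for different children depend on disjoint sets of rows, so they are independent. The probability that at least $q/4$ of them occur is at most
$$2^q\Lambda^{-q/8}\le2^qr^{-u-10}.$$
By (4), there are $O(r^{u+5})$ choices of a column, an anchored starting vector, a node, a row and a target. So with probability $1-O(1/r)$, fewer than $q/4$ of these events occur in every case.

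Now use induction on the height. We disregard at most $2u+1$ leaves that are not good and, at the root, at most one child whose subtree contains $i$. Since $2u+2\le q/4$, more than half of the votes are correct. Their median then satisfies (6), so every node of height $1,\dots,H-1$ is good. At the root, (6) with $t=1$ gives exactly $\operatorname{sign}\mathbf a_j$, because $|\xi|\ge1$. With $t=T$ it gives (5).

By Lemma 5 this applies to every seed, and every column is found. By Lemma 6, removing duplicates does not merge distinct columns. ∎

*Proof of Theorem 1.* We work on the events of Lemmas 4–6 and Theorem 8. Steps 3–4 commute with signed permutations of columns, so assume $Z=\operatorname{sign}\mathbf A$. We may also assume $|\mathbf A|_\infty\le r^2$, which fails with probability at most $\kappa rs\theta\,r^{-4}=O(r^{-2})$.

Lemma 6 gives $\mathbf A^\circ\in\mathcal C$. For $B\in\mathcal C$, put $X=B-\mathbf A^\circ$ and $M=(B+\mathbf A^\circ)/2\in\mathcal C$. On $\Omega$, the matrix $\boldsymbol\Sigma$ agrees with $\mathbf A^\circ\mathbf A^{\circ\top}$. Moreover $BB^\top-\mathbf A^\circ\mathbf A^{\circ\top}=MX^\top+XM^\top$. Therefore $\Phi(B)=\mathcal P\mathcal H_MX$, and
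$$\langle X,\Phi(B)\rangle\ge\|X\|_F^2,\qquad\|\Phi(B)\|_F\le2\|\mathcal P\|\,\|M\|\,\|Z\|\,\|X\|_F\le r^4\|X\|_F .$$
It follows that $\|X-r^{-8}\Phi(B)\|_F\le(1-r^{-8}/2)\|X\|_F$. Projection onto $\mathcal C$ does not increase the distance to $\mathbf A^\circ$.

Replacing $\boldsymbol\Sigma$ by $\overline{\boldsymbol\Sigma}$ changes $\Phi$ by at most $r^3\eta$ in Frobenius norm. By the slack in Lemma 6, the bounded set $\mathcal C$ contains the ball of radius $r^{-4}$ about $\mathbf A^\circ$. The ellipsoid method therefore finds, in polynomial time, a point of $\mathcal C$ within $r^{-5}\eta$ of each projection. The error $e=\|B-\mathbf A^\circ\|_F$ in (3) then obeys
$$e_{\rm new}\le(1-r^{-8}/2)\,e+2r^{-5}\eta .$$
After $O(r^8\log(r/\eta))$ iterations it is at most $5r^3\eta$.

In Step 4 we divide by an estimate of $A_{bj}$, which has absolute value at least $1/2$. The resulting error is $O(\eta+(sT+r^2)r^3\eta)\le r^6\eta$.

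Finally, there are at most $(2r)^q$ cliques with fewer than $q$ rows. By Lemma 5 and (4), there are $\lesssim sr^{u+1}$ cliques with between $q$ and $q^H$ rows. Steps 1–2 thus take time $r^{O(q)}$, and $q=O(p/\varepsilon^3)$. ∎

## 8 Conclusion and future directions

The density $s^{-1/2}$ is not a barrier for all i.i.d. mixing matrices. With weights of tail index $2<p\le4$, polynomial time reaches the parameter count up to an arbitrarily small power of $r$, although each covariance then mixes polynomially many sources.

The exponent in our running time is large, and it would be useful to have a practical algorithm with only logarithmic slack in (1). We have not treated $p\le2$, where the largest entries dominate the interference. Nor have we treated weights that can be arbitrarily close to zero.

## Appendix A. Proofs of structural properties

*Proof of Lemma 4.* (a) For $1\le t\le t_0$, the expected sizes of $S_j(t)$ and $S_j(t)\cap V$ are of order $kt^{-p}\ge L^2$. Apply (C1) at $t_0$ and at the powers of two in $[1,t_0]$, and use monotonicity in $t$. For $t<1$, note that $S_j(t)=S_j(1)$. Finally, $\mathbb E|S_j(Kt_0)|\le\kappa L^2K^{-p}\le1/K$, so $|S_j(Kt_0)|\ge u$ has probability at most $K^{-u}\le r^{-10}$.

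(b) By (C1), w.o.p. $|R_i|\le2s\theta+L\le s-2$. Let $g(y)=\mathbb E[(yA_{11})^2\wedge w^2]$. The variables $g(A_{il})$ are independent, lie in $[0,\theta w^2]$, and have total mean at most $\mu^2\lambda$. Hence w.o.p. $\sum_lg(A_{il})\lesssim\lambda+\theta w^2$.

Given $\rho_i$ and $\mathbf a_j$, the summands of $N^j_{ib}$ are independent and symmetric. Use a union bound for the event that one exceeds $w$ in absolute value, and Chebyshev's inequality for their truncated sum. The conditional probability in (b) is then at most $w^{-2}\sum_lg(A_{il})$. ∎

*Proof of Lemma 5.* Call $l$ a *witness* for a pair $\{i,b\}$ if $|A_{il}A_{bl}|\ge t_0^2/L^2$. By (C2), w.o.p. the other columns contribute at most $L(\mu\sqrt\lambda+t_0^2/L^2)<t_0^2/3$ in absolute value to $\Sigma_{ib}$. So every pair in a clique has a witness $l$, and one of its two rows lies in $S_l(t_0/L)$.

We first show that every clique with $q$ rows has at least $2u+2$ of them in a single set $S_j(t_0/L)$. Suppose not. Choose a witness for each pair, and partition the pairs according to their witnesses. A class touching $v$ rows contains at most $(2u+1)(v-1)$ pairs. The probability that a given column witnesses this class, summed over columns, is at most
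$$s\theta^v\mu^2L^4/t_0^4\le r^{-\varepsilon(v-1)/2},$$
by Markov's inequality for one product of weights and (2). Different classes use different columns, which are independent. Given the rows and the partition, the probability is thus at most
$$r^{-\varepsilon\binom q2/(4u+2)}\le r^{-2q}.$$
There are $O(r^q)$ choices of rows and partition, which proves the assertion.

Call $\{i,b\}$ *noisy for $j$* if $|N^j_{ib}|\ge t_0^2/5$, and let $S'_j=S_j(t_0/(4K))$. Condition on $\mathbf a_j$ and $\rho_i$ satisfying Lemma 4. Then $|S'_j|\lesssim\Lambda$, and the pairs $\{i,b\}$ are independently noisy, each with probability $\lesssim r^{-\varepsilon}$. So $i$ has at most $u$ noisy partners in $S'_j$, except with probability $r^{-\varepsilon u/2}\le r^{-10}$. Assume this for all $i,j$.

Let $x$ be a clique with at least $q$ rows, and take $j$ as above. Each of its pairs that is not noisy satisfies
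$$x(i)A_{ij}\cdot x(b)A_{bj}\ge t_0^2/2-t_0^2/5-1/r\ge t_0^2/4.\tag{9}$$
Fix a row $i$ of the clique. Among the $2u+2$ rows found in $S_j(t_0/L)\subset S'_j$, some $b\ne i$ is neither a noisy partner of $i$ nor in $S_j(Kt_0)$. By (9), $i\in S'_j$. Thus the whole clique lies in $S'_j$, and each of its rows has at most $u$ noisy partners within it.

Any two rows of the clique now have a common partner that is noisy for neither. By (9), $x(i)A_{ij}$ has constant sign. Also by (9), the rows outside $S_j(t_0/2)$ are pairwise noisy, so there are at most $u+1$ of them. Hence $x$ is anchored at $j$.

Conversely, each leaf block contains at least $cL^2>uq^H$ rows of $S_j(t_0)$. Choose one from each block greedily, avoiding noisy pairs. With the signs of $\mathbf a_j$, these rows form a seed anchored at $j$. ∎

*Proof of Lemma 6.* Let $\tilde A=\phi_T(\mathbf A)$ entrywise, so that $|Z_{ij}|\le|\tilde A_{ij}|\le T$. Put $T_-=T/K_H$. By (2), $T_-^2\ge\lambda r^{\varepsilon/4}$. For $b\ne i$, set $\chi_{ibj}=1$ if $|A_{bj}|\ge T_-$ or if $|A_{il}|\vee|A_{bl}|\ge T_-$ for some $l\in R_i\cap R_b\setminus\{j\}$. Otherwise set $\chi_{ibj}=0$.

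**Magnitudes.** W.o.p., for all $i\ne b$ and $j\ne l$,
$$|I_j|\ge k/3,\qquad|\tilde A_{\cdot j}|_2^2\le3\mu k,\qquad\sum_{l'\in R_i}\tilde A_{bl'}^2\lesssim T^2,\qquad|I_j\cap I_l|\lesssim T^2,\tag{10}$$
$$\sum_{b\in I_j\setminus\{i\}}\chi_{ibj}\lesssim kr^{-\varepsilon/4}.\tag{11}$$
The bounds (10) follow directly from (C1), using $r\theta^2\le\lambda\le T^2$. For (11), first apply (C1) to row $i$. It has at most $2s\theta+L$ nonzero entries, of which at most $2\mu s\theta/T_-^2+L$ reach $T_-$ in absolute value. Given such a row, the events $\{b\in I_j,\ \chi_{ibj}=1\}$ are independent and have probability $\lesssim\theta(\lambda/T_-^2+\theta)\lesssim\theta r^{-\varepsilon/4}$. Now apply (C1) again.

By (10), the columns have distinct supports and $\|\mathcal P\|\le1+3\mu L$. By (10) and (11), some $b\in I_j\setminus\{i\}$ has $\chi_{ibj}=0$. This row serves in Step 4.

**Signs.** Condition on the magnitudes of all entries. The signs remain independent and uniform. Let $M^i$ be the matrix with entries $Z_{bj}\chi_{ibj}$ for $b\ne i$ and $j\in R_i$. By (C2), (10) and (11), w.o.p.
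$$\|\tilde A(\{i\}^c\times R_i)\|\vee\|Z(\{i\}^c\times R_i)\|\lesssim\sqrt k,\qquad\|M^i\|\lesssim\sqrt k\,r^{-\varepsilon/8},\tag{12}$$
$$\big\|Z\big((I_l\setminus\{i\})\times(R_i\setminus\{l\})\big)\big\|\lesssim T.\tag{13}$$

Let $X,Y\in\mathbb R^G$ have Frobenius norm one. Pairs in $\Omega$ involve only positions where $\mathbf A^\circ=\tilde A$, so
$$\langle Y,\mathcal H_{\mathbf A^\circ}X\rangle=\sum_{(i,b)\in\Omega}\ \sum_{j,l}Y_{ij}Z_{bj}\big(\tilde A_{bl}X_{il}+\tilde A_{il}X_{bl}\big).\tag{14}$$
We estimate this sum in four parts. None of the random matrices used below depends on $F$.

*Pairs outside $\Omega$.* Suppose $i\ne b$, $(i,b)\notin\Omega$ and $Y_{ij}Z_{bj}\ne0$. The pair involves a flagged position, and that position is not $(i,j)$, so $\chi_{ibj}=1$. Thus $\langle Y_{i\cdot},Z_{b\cdot}\rangle=(M^iY_{i\cdot})(b)$ for these pairs. By Cauchy–Schwarz and (12), extending (14) to all pairs $i\ne b$ changes it by $\lesssim kr^{-\varepsilon/8}$. We make this extension.

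*Terms with $j=l$.* Adding the terms with $i=b$ changes their sum by at most $2T$ and gives
$$\sum_j\Big(|\tilde A_{\cdot j}|_1\langle Y_{\cdot j},X_{\cdot j}\rangle+\langle Y_{\cdot j},\tilde A_{\cdot j}\rangle\langle Z_{\cdot j},X_{\cdot j}\rangle\Big).\tag{15}$$

*Terms with $j\ne l$ containing $X_{il}$.* Fix $i$. For $b\ne i$, let $D_b$ be the $R_i\times R_i$ matrix with off-diagonal entries $Z_{bj}\tilde A_{bl}$ and zero diagonal. These matrices are independent and centered, and $\|D_b\|\lesssim T^2$. Both $\mathbb ED_bD_b^\top$ and $\mathbb ED_b^\top D_b$ are diagonal, with $j$th entry $\lesssim T^2\tilde A_{bj}^2$. By (C2), w.o.p. $\|\sum_bD_b\|\lesssim T\sqrt k$ for every $i$. So these terms contribute $\lesssim T\sqrt k$.

*Terms with $j\ne l$ containing $X_{bl}$.* Sort the pairs $(i,b)$ by the first binary digit at which $i$ and $b$ differ, and by the value of that digit in $i$. This gives $O(\log r)$ classes. Within a class, no row occurs both as a first and as a second element.

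Fix a class, and condition on the signs in its second rows. The matrix of the bilinear form is the Rademacher series $\sum_{i,l}\tilde A_{il}E^{il}$. Here $E^{il}$ has the entry $Z_{bj}$ in position $((i,j),(b,l))$ whenever $j\in R_i\setminus\{l\}$, $b\in I_l$ and $(i,b)$ is in the class, and it is zero elsewhere.

The matrix $\sum_{i,l}\tilde A_{il}^2(E^{il})^\top E^{il}$ is block diagonal in $l$ and has norm $\lesssim kT^2$, by (10) and (13). The matrix $\sum_{i,l}\tilde A_{il}^2E^{il}(E^{il})^\top$ is block diagonal in $i$. At a unit vector $y$ supported on $R_i$, its quadratic form is at most
$$\sum_l\sum_{b\in I_l\setminus\{i\}}\tilde A_{il}^2\big(\langle Z_{b\cdot},y\rangle-Z_{bl}y(l)\big)^2\le2\sum_{b\ne i}\langle Z_{b\cdot},y\rangle^2\sum_{l\in R_b}\tilde A_{il}^2+2T^2\max_l|I_l|\lesssim kT^2 ,$$
by (10) and (12). By (C2), these terms also contribute $\lesssim T\sqrt k$ w.o.p.

**Positivity.** Since $T\sqrt k=kr^{-\varepsilon/4}$, we have shown that (14) and (15) differ by $\lesssim kr^{-\varepsilon/8}\|X\|_F\|Y\|_F$ for all $X,Y\in\mathbb R^G$. The operator $\mathcal P$ is symmetric. Take $Y=\mathcal PX$ and write $\zeta_j=\langle Z_{\cdot j},X_{\cdot j}\rangle=\langle Z^\circ_{\cdot j},X_{\cdot j}\rangle$. By (10) and $\langle Z^\circ_{\cdot j},\tilde A_{\cdot j}\rangle\ge0$, the $j$th term of (15) is at least
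$$\frac k3|X_{\cdot j}|_2^2+\frac L3\zeta_j^2-\sqrt{3\mu k}\,|X_{\cdot j}|_2|\zeta_j|\ \ge\ \frac k6|X_{\cdot j}|_2^2 .$$
The error is $o(k)\|X\|_F^2$, and the lemma follows. ∎

## Appendix B. Proof of the lower bounds

*Proof of Theorem 3(a).* Since $rs\theta\ge r^2$, the support of $\mathbf A$ has more than $r(r+1)/2$ elements with probability $1-o(1)$. Condition on such a support. The polynomial map from the weights to $\mathbf A\mathbf A^\top$ has constant rank on an open set of full measure. There it is, in local coordinates, a projection with fibers of positive dimension. An estimator is exactly correct at only finitely many points of each fiber. By Fubini's theorem it is correct on a null set. ∎

*Proof of Theorem 3(b).* In the spirit of [10], we bound the correlation using orthogonal functions of the hidden variables. Divide $\mathbf A$ by $k^{1/p}$. Its entries then lie in $[-1,1]$ and have variance $\vartheta\le1$, with $s\vartheta^2\ge r^\varepsilon$. Let $D=\lfloor r^{\varepsilon/22}\rfloor$.

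For $Q\subset[r]$ put $\mathbf a^Q=\prod_{i\in Q}\mathbf a(i)$. Introduce a formal variable $z_e$ for each pair $e\subset[r]$. A multi-index $\alpha$ is then a multigraph with $|\alpha|$ edges. Write $v(\alpha)$ for its number of non-isolated vertices and $\partial\alpha$ for its set of vertices of odd degree. Define
$$M_Q(z)=\vartheta^{-|Q|}\,\mathbb E\Big[\mathbf a_1^Q\exp\sum_ez_e\mathbf a_1^e\Big],\qquad\psi_Q=M_Q/M_\emptyset .$$
The coefficient of $z^\alpha$ in $M_Q$ vanishes unless $\partial\alpha=Q$, and then it lies in $[0,\vartheta^{v(\alpha)-|Q|}/\alpha!]$. In particular $\psi_e=z_e+R_e$, where $R_e$ has order at least two. So there is a unique expansion
$$\psi_{[4]}=\sum_\alpha c_\alpha\psi^\alpha,\qquad\psi^\alpha=\prod_e\psi_e^{\alpha_e}.$$

**Bound on the coefficients.** We claim that for $|\alpha|\le D$,
$$|c_\alpha|\le\vartheta^{v(\alpha)-4}(32D^4)^{|\alpha|}\,\mathbf 1\{\partial\alpha=[4]\}.\tag{16}$$
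Set $z_e=0$ unless both ends of $e$ are vertices of $\alpha$. This also makes the corresponding $\psi_e$ vanish, so $c_\alpha$ is unchanged. At most $2D^2$ variables remain.

Let $\varrho=1/(32D^4)$. Say that a series $g$ has *type $Q$* if all its monomials $z^\gamma$ have $\partial\gamma=Q$, and in that case put
$$\|g\|=\sum_\gamma|g_\gamma|\,\vartheta^{|Q|-v(\gamma)}\varrho^{|\gamma|}.$$
This norm is submultiplicative when one factor has type $\emptyset$. Replacing an edge $e$ by a multigraph $\gamma$ with $\partial\gamma=e$ preserves degree parities and adds at most $v(\gamma)-2$ vertices. Hence, if each $Y_e$ has type $e$, then $g(Y)$ has type $Q$ and
$$\|g(Y)\|\le\sum_\gamma|g_\gamma|\,\vartheta^{|Q|-v(\gamma)}\prod_e\|Y_e\|^{\gamma_e}.$$

Suppose $\|Y_e\|\le2\varrho$ for all $e$, and put $x=4D^2\varrho\le1/8$. Then $M_\emptyset(Y)-1$, $M_e(Y)-Y_e$ and $M_{[4]}(Y)$ each have norm at most $\exp(x)-1-x\le x^2$. It follows that $\|R_e(Y)\|\le2x^2=\varrho$ and $\|\psi_{[4]}(Y)\|\le1$.

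The iteration $Y_e\leftarrow z_e-R_e(Y)$, started at $Y=z$, therefore preserves the types and the bound $2\varrho$. It converges coefficientwise to the compositional inverse of $(\psi_e)_e$. At the limit, $\psi_{[4]}(Y)=\sum_\gamma c_\gamma z^\gamma$. This proves (16).

**Bound on the correlation.** For $\alpha$ with edges $e_1,\dots,e_m$, let
$$h_\alpha=\sum_{j_1,\dots,j_m\text{ distinct}}\mathbf a_{j_1}^{e_1}\cdots\mathbf a_{j_m}^{e_m},\qquad w_m=s(s-1)\cdots(s-m+1)\,\vartheta^{2m}.$$
The $h_\alpha$ are orthogonal, and $\mathbb Eh_\alpha^2=\alpha!\,w_m$. Since the columns are independent,
$$\mathbb E\Big[h_\alpha\exp\sum_ez_e\Sigma_e\Big]=w_m\psi^\alpha M_\emptyset^s,\qquad\mathbb E\Big[U\exp\sum_ez_e\Sigma_e\Big]=s\vartheta^4\psi_{[4]}M_\emptyset^s .$$
Put $U_D=s\vartheta^4\sum_{|\alpha|\le D}c_\alpha h_\alpha/w_{|\alpha|}$. Comparing coefficients up to order $D$ shows that $\mathbb E[Uf]=\mathbb E[U_Df]$ whenever $\deg f\le D$. Therefore $\mathbb E(f-U)^2\ge\mathbb EU^2-\mathbb EU_D^2$.

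A multigraph with $\partial\alpha=[4]$ and $m\le D$ edges has $v$ vertices, where $4\le v\le m+2$. For given $m$ and $v$ there are at most $r^{v-4}(2D^2)^m$ of them. Using (16), $\alpha!\le D^m$, $w_m\ge(s\vartheta^2/2)^m$ and $\mathbb EU^2=s\vartheta^4$, we obtain
$$\frac{\mathbb EU_D^2}{\mathbb EU^2}\le\frac1s\sum_{m=2}^D(CD^{11})^m\sum_{v=4}^{m+2}\Big(\frac rs\Big)^{v-4}(s\vartheta^2)^{-(m+2-v)}\le\frac1s\sum_{m\ge2}m\,(CD^{11})^m\,r^{-\varepsilon(m-2)} .$$
The right side is $O(D^{22}/s)=O(1/r)$. ∎

## Appendix C. Concentration inequalities

**(C1) Chernoff's inequality.** A sum of independent variables in $[0,M]$ with total mean $\nu$ lies w.o.p. in $[\nu/2-LM,\ 2\nu+LM]$.

**(C2) Matrix Bernstein inequality** [14, Theorem 1.6]. Let $X_b$ be independent centered $d_1\times d_2$ matrices with $\|X_b\|\le M$, and let $\sigma^2=\|\sum\mathbb EX_bX_b^\top\|\vee\|\sum\mathbb EX_b^\top X_b\|$. Then
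$$\mathbb P\Big(\Big\|\sum X_b\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Mt/3}\Big).$$
If the dimensions are polynomial in $r$, then w.o.p. $\|\sum X_b\|\le L(\sigma+M)$. For a Rademacher series one may take $M=\sigma$. In particular, a matrix with fixed magnitudes and independent uniform signs has, w.o.p., norm $\lesssim$ the largest Euclidean norm of a row or column.

**(C3) Rudelson's inequality** [7]. If $f_1,\dots,f_m$ are i.i.d. vectors of norm at most $\tau$ in a Euclidean space of any dimension, then
$$\mathbb E\Big\|\sum_bf_b\otimes f_b\Big\|\le2m\,\|\mathbb Ef_1\otimes f_1\|+C\tau^2\log(2m).$$
This follows by symmetrization from the bound $\mathbb E_\epsilon\|\sum\epsilon_bf_b\otimes f_b\|\le C\tau\sqrt{\log(2m)}\,\|\sum f_b\otimes f_b\|^{1/2}$ for random signs $\epsilon_b$, applied in the span of the $f_b$.
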